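\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bW}{\mathbf W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\CE}{\mathsf{CE}}

\title{The Rate-Distortion Risk of\\Finite-Alphabet Data with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A latent signal is to be estimated from data stored by a lossy code that is asymptotically optimal for the data. For memoryless data, and under two further conditions on the code, Kipnis, Rini and Goldsmith showed that the resulting risk approaches the risk under the distribution achieving the rate-distortion (RD) function. We study stationary ergodic data over finite alphabets and place no further condition on the code. We determine the possible limiting risks of every sliding-window estimator, and the least risk of arbitrary estimators. The latter is a Bayes risk given an RD-achieving process together with the remote past of the data. This yields necessary and sufficient conditions for the RD risk to describe all optimal codes. We then prove that the RD-achieving process is unique if the data satisfies a positivity condition, its past and future share finite information, and the distortion matrix satisfies a rank condition. This covers strictly positive Markov chains, and hidden Markov data with strictly positive emissions, at every positive rate and positive Hamming distortion. For such data, every sliding-window estimator attains its RD risk under every optimal code. If moreover the past and future share less than one bit, no estimator improves on the Bayes RD risk. The one-bit threshold is sharp.
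\end{abstract}

\begin{IEEEkeywords}
Lossy compression; compress-and-estimate; good codes; Markov sources; excess entropy.
\end{IEEEkeywords}

\section{Introduction}
Recordings are usually compressed before anyone knows what will be inferred from them, and their samples are rarely independent. Suppose that data $Y^n$, related to a signal $\theta^n$, is stored by a \emph{good} code, that is, one whose rate and distortion approach the rate-distortion (RD) curve of the data. The expected loss in estimating $\theta^n$ from the stored bits is called the \emph{compress-and-estimate} (CE) risk. We ask when this risk is the same for all good codes, so that an estimator can be designed without knowing the compressor.

Kipnis, Rini and Goldsmith \cite{KRG} proposed a candidate for the common value. It is the \emph{RD risk}, obtained by replacing the code with the channel that achieves the RD function. Their Theorem~1 concerns memoryless data with a unique such channel. It states that symbol-by-symbol estimators attain their RD risk, and that uniformly Lipschitz estimators cannot improve on the Bayes RD risk. The code must be absolutely continuous with respect to the RD-achieving channel, and its output distribution must approach the RD-achieving one in normalized relative entropy. Their method allows memory, but it needs a transportation-cost inequality for the RD-achieving channel, which they verify for product and Gaussian channels. We treat finite-alphabet data with memory without any of these requirements.

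\subsection*{Memoryless Data vs. Data with Memory}
Memory creates two difficulties. First, a good code may exceed the optimal length by $o(n)$ bits. Uniqueness of the optimal channel at each blocklength therefore does not evidently force two good codes to have the same local statistics. Second, those $o(n)$ bits may be useful for estimation. For example, they may carry the phase of a periodic component, which affects every symbol. We show that these are the only two obstructions, and we control both through the mutual information between the past and the future of the data.

\subsection*{Example: Markov Signal under Bit-flip Noise}
Let $\theta_i$ be a symmetric binary Markov chain that changes state with probability $p\in(0,1/2)$. The data $Y_i$ equals $\theta_i$ flipped independently with probability $\alpha\in[0,1/2)$, and it is compressed to Hamming distortion $D_y$. For small $D_y$, the RD function is $\bar H-h(D_y)$, where $\bar H<1$ is the entropy rate of the data and $h$ is the binary entropy function. The optimal backward channel is then memoryless. This description must fail once $h(D_y)>\bar H$. We know of no formula for the whole RD curve, even when $\alpha=0$; see \cite{Gray}.

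Our results need no such formula. The past and future of this data share at most $1-h(p)<1$ bits. It will follow that, whenever the rate and distortion are positive, exactly one stationary channel achieves the RD function. Under every good code, the error rate of each sliding-window estimator converges to its error rate under this channel, and the least error rate over all estimators converges to the Bayes error rate under this channel.

\subsection*{Related Works}
For memoryless data, the empirical and posterior distributions induced by good codes are described in \cite{KKN,WO,SC,KV}. Removing the two conditions of \cite{KRG} on the code in that case follows in essence from these works, and we do not regard it as new.

For data with memory, the closest result is due to Weissman and Ordentlich \cite[Thm.~3]{WO}. They prove convergence of the $k$-th order empirical distribution of good codes, provided that the $k$-letter RD problem has a unique solution and that the $k$-th order lower bound of Wyner and Ziv \cite{WZ} holds with equality. In the example above, this equality fails for $k=1$ when $h(D_y)>\bar H$. Song, \"Ozg\"ur and Weissman \cite{SOW}, continuing \cite{Donoho,WO}, find the limiting loss when the reproduction itself serves as the estimate. They match the distortion measure and level to the observation channel, which guarantees that equality, and they assume a two-sided mixing condition. Neither of these results bounds the risk of arbitrary estimators. To our knowledge, uniqueness of the RD-achieving process for Markov data has not previously been proved along the whole RD curve.

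Several of our tools are borrowed. The formulation of the RD function through stationary processes is classical \cite{GNO}. The conditional independence in Lemma~\ref{lem:limit} is a relative form of an argument of Berg \cite{Berg}; see also \cite{GTW}. Lemma~\ref{lem:tail} uses Rokhlin's observation that the atoms of an ergodic extension have equal mass \cite{Glasner}. Petersen, Quas and Shin \cite{PQS} compared entropy maximizers by joining them independently over a common factor, as we do. Our uniqueness proof also adapts the local perturbations of Lanford and Ruelle \cite{LR} and uses a known coboundary criterion \cite{Schmidt,AaW}. It was suggested by the comparison of free energies in the work of Aizenman and Wehr \cite{AW}.

\subsection*{Contributions}
All alphabets in this paper are finite, and the data is stationary and ergodic. Theorem~\ref{thm:general} identifies the limiting CE risks of sliding-window estimators and the least CE risk of arbitrary estimators. It gives necessary and sufficient conditions for both to agree with the RD risk.

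Theorem~\ref{thm:main}, our main result, derives these conditions from properties of the data and the distortion measure. Positivity, finite past--future information and a rank condition imply that the RD-achieving process is unique. This extends the first part of \cite[Thm.~1]{KRG} to such data and to all good codes. If the past--future information is below one bit, the second part extends too, with no Lipschitz restriction. It can fail at exactly one bit. We do not address the Gaussian setting of \cite{KRG}.

\subsection*{Paper Organization}
Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:general} and~\ref{sec:finite} present the two theorems, each followed by a discussion and examples. Section~\ref{sec:concl} lists open questions. The longer proofs are in the appendices.

\subsection*{Notation}
We write $Y_i^j=(Y_i,\dots,Y_j)$, $Y^n=Y_1^n$, $Y_J=(Y_i)_{i\in J}$ and $\bY=(Y_i)_{i\in\mathbb Z}$. The shift is $(Sy)_i=y_{i+1}$, and it acts on all components of a tuple of sequences. A cylinder function depends on finitely many coordinates. We identify $\sigma$-fields that agree up to null sets. Logarithms are to base $2$.

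\section{Problem Formulation}\label{sec:problem}
The data $\bY$ is a stationary ergodic process over $\cY$, with law $P$ and entropy rate $\bar H$. A \emph{task} consists of a signal $(\theta_i)_{i\in\mathbb Z}$ over a finite set $\Theta$, jointly stationary with $\bY$, and a loss $\rho:\Theta\times\Theta\to[0,\infty)$. The distortion measure is $d:\cY\times\cZ\to[0,\infty)$, extended to blocks by summation. We fix a level $D_y\ge D_{\min}\equiv\E\min_z d(Y_0,z)$.

\subsection{Compression Setup}
A code of length $n$ consists of an integer-valued index $M=f_{\rm enc}(Y^n,\omega)$ and a reproduction $Z^n=f_{\rm dec}(M,\omega)$. The seed $\omega$ is independent of the signal and the data. The rate is $R_n=H(M|\omega)/n$. Deterministic and random codes, of fixed or variable length, are all included.

An \emph{estimator} is any function $\hat\theta^n$ of $(M,\omega)$. Its CE risk is
\[
\frac1n\sum_{i=1}^n\E\rho(\theta_i,\hat\theta_i).
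\]
For a given code, $D_n^{\CE}$ denotes the least CE risk of any estimator. A \emph{window estimator} has the form $\hat\theta_i=\phi(Z_{i-k}^{i+k})$, where $k$ and $\phi$ do not depend on $n$ and $Z^n$ is padded with a fixed symbol. Its CE risk is denoted by $D_{\phi,n}^{\CE}$.

\subsection{Rate-Distortion Setup}
Let
\begin{equation}\label{eq:rd}
\cR_n(D_y)=\min_{\E d(Y^n,Z^n)\le nD_y}I(Y^n;Z^n),\qquad
R(D_y)=\lim_n\frac{\cR_n(D_y)}n=\inf_n\frac{\cR_n(D_y)}n.
\end{equation}
The function $R$ is convex and nonincreasing. A sequence of codes is a \emph{good code} if $\limsup R_n\le R(D_y)$ and $\limsup\E d(Y^n,Z^n)/n\le D_y$.

Let $\mathcal P$ be the set of stationary laws $\mu$ of $(\bY,\bZ)$ with first marginal $P$. Put $d(\mu)=\E_\mu d(Y_0,Z_0)$ and $\bar I(\mu)=\lim I_\mu(Y^n;Z^n)/n$. Pinsker's formula \cite{Glasner} gives
\begin{equation}\label{eq:pinsker}
\bar I(\mu)=\bar H-\bar H_\mu,\qquad
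\bar H_\mu\equiv H_\mu(Y_0|Y_{-\infty}^{-1},\bZ)=\inf_n\frac1nH_\mu(Y^n|Z^n).
\end{equation}
The formula holds for any finite-valued jointly stationary process in place of $\bZ$. By \eqref{eq:rd}, $\bar I(\mu)\ge R(d(\mu))$. The set of \emph{RD-achieving processes} is
\[
\cO=\{\mu\in\mathcal P:\ d(\mu)\le D_y,\ \bar I(\mu)=R(D_y)\}.
\]

\subsection{The Rate-Distortion Risk}
Let $\bar\rho(\bY,t)=\E[\rho(\theta_0,t)|\bY]$. For $\mu\in\cO$, a window estimator $\phi$, and a $\sigma$-field $\mathcal F\subseteq\sigma(\bY,\bZ)$, define
\[
D_\phi^*(\mu)=\E_\mu\bar\rho\big(\bY,\phi(Z_{-k}^k)\big),\qquad
D^*(\mu|\mathcal F)=\E_\mu\min_{t\in\Theta}\E_\mu[\bar\rho(\bY,t)|\mathcal F].
\]
The \emph{Bayes RD risk} is $D^*(\mu)=D^*(\mu|\sigma(\bZ))$. By martingale convergence,
\begin{equation}\label{eq:windows}
D^*(\mu)=\inf_\phi D_\phi^*(\mu).
\end{equation}
The RD risks of \cite{KRG} are defined at finite $n$. Pass $Y^n$ through any minimizer in \eqref{eq:rd} to obtain $Z^{*n}$. Then $D^*_{\phi,n}$ is the risk of $\phi$ applied to $Z^{*n}$, and $D_n^*$ is the least risk of any function of $Z^{*n}$.

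\subsection{Special Case: Finite Excess Entropy Setting}
The \emph{excess entropy} of the data is
\[
\cE\equiv I(Y_{-\infty}^0;Y_1^\infty)=\sup_n\big[H(Y^n)-n\bar H\big].
\]
The following assumptions are used only in Section~\ref{sec:finite}. None of them involves the code.

\smallskip\noindent\textbf{Assumption A-P} (positivity). There is $\kappa>0$ such that, for every $n$, $P(\tilde y^n)\ge\kappa P(y^n)$ whenever $\tilde y^n,y^n\in\cY^n$ differ in one position.

\smallskip\noindent\textbf{Assumption A-E} (finite excess entropy). $\cE<\infty$.

\smallskip\noindent\textbf{Assumption A-D} (rank). The function $R$ has a supporting line at $D_y$ of slope $-\lambda<0$ such that the matrix $[2^{-\lambda d(y,z)}]_{y\in\cY,z\in\cZ}$ has linearly independent columns.

\section{Ergodic-Theoretic Interlude and Preliminary Results}\label{sec:prelim}

\subsection{Three Known Results}
\begin{prop}[strong functional representation \cite{LE}]\label{prop:sfrl}
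Any pair $(X,M)$ of finite-valued random variables can be realized with $M$ a function of $(X,\omega)$, where $\omega$ is independent of $X$ and $H(M|\omega)\le I(X;M)+\log(I(X;M)+1)+4$.
\end{prop}

\begin{prop}[Kuhn--Tucker conditions \cite{Berger}]\label{prop:kkt}
Let $\lambda>0$, and let $F_n$ be the minimum of $I(Y^n;Z^n)+\lambda\E d(Y^n,Z^n)$ over all channels. There is a distribution $q_n$ on $\cZ^n$ such that the functions
\[
\Lambda_n(y^n)=\sum_{z^n}q_n(z^n)2^{-\lambda d(y^n,z^n)},\qquad
\beta_n(y^n|z^n)=\frac{P(y^n)2^{-\lambda d(y^n,z^n)}}{\Lambda_n(y^n)}
\]
satisfy $F_n=-\E\log\Lambda_n(Y^n)$ and $\sum_{y^n}\beta_n(y^n|z^n)\le1$ for every $z^n$.
\end{prop}

\begin{prop}[Koml\'os \cite{Komlos}]\label{prop:komlos}
A sequence of random variables that is bounded in $L^1$ has a subsequence whose arithmetic means converge almost surely to an integrable limit.
\end{prop}

\subsection{Limits of Good Codes}
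For $\mu\in\mathcal P$, the \emph{relative tail}, also called the relative Pinsker $\sigma$-field, is
\[
\cT=\bigcap_{k\ge1}\sigma(\bZ,Y_{-\infty}^{-k}).
\]
It is shift-invariant and contains $\sigma(\bZ)$.

Given a code and an estimator, pad $Z^n$ and $\hat\theta^n$ with fixed symbols to get two-sided sequences $\bZ$ and $\bW$. Let $\nu_n$ be the average of the laws of $S^i(\bY,\bZ,\bW)$ over $1\le i\le n$. By compactness, every subsequence of $(\nu_n)$ has a weakly convergent subsequence. The next lemma is proved in Appendix~\ref{app:limit}.

\begin{lem}\label{lem:limit}
Take a good code and any estimators, and suppose that $\nu_n\to\nu$ along a subsequence. Then:
\begin{itemize}
\item[(a)] along this subsequence, the CE risk tends to $\E_\nu\bar\rho(\bY,W_0)$;
\item[(b)] the law of $(\bY,\bZ)$ under $\nu$ belongs to $\cO$;
\item[(c)] $\nu(W_0=t|\bY,\bZ)$ is $\cT$-measurable for every $t\in\Theta$.
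\end{itemize}
\end{lem}

\subsection{The Size of the Relative Tail}
Define
\[
\Gamma_n=\big[H(Y^n)-n\bar H\big]-\big[\cR_n(D_y)-nR(D_y)\big],\qquad\Gamma=\liminf_n\Gamma_n.
\]
The Wyner--Ziv lower bound \cite{WZ} states that $\Gamma_n\ge0$, and \eqref{eq:rd} gives $\Gamma_n\le\cE$. The next lemma is proved in Appendix~\ref{app:tail}.

\begin{lem}\label{lem:tail}
Let $\mu\in\cO$, and let $U$ be finite-valued and $\cT$-measurable. Then $H_\mu(U|\bZ)\le\Gamma$. If $\mu$ is ergodic, the conditional law of $U$ given $\bZ$ almost surely has at most $2^\Gamma$ atoms. In particular, $\cT=\sigma(\bZ)$ if $\Gamma=0$, or if $\mu$ is ergodic and $\Gamma<1$.
\end{lem}

\section{Stationary Ergodic Setting}\label{sec:general}
Lemma~\ref{lem:limit} limits what an estimator can learn from a good code, and Proposition~\ref{prop:sfrl} provides codes that reach this limit. Together they give the following result, proved in Appendix~\ref{app:general}.

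\begin{thm}\label{thm:general}
Let the data be stationary and ergodic, let all alphabets be finite, and let $D_y\ge D_{\min}$. Then $\cO$ is nonempty, and the following hold.
\begin{itemize}
\item[(i)] For every task and window estimator $\phi$, the limit points of $D^{\CE}_{\phi,n}$, collected over all good codes, form the set $\{D_\phi^*(\mu):\mu\in\cO\}$. This set is a single point for all tasks and all $\phi$ if and only if $\cO$ has a single element $\mu^*$. In that case every good code satisfies
\begin{equation}\label{eq:E1}
\lim_nD^{\CE}_{\phi,n}=\lim_nD^*_{\phi,n}=D_\phi^*(\mu^*).
\end{equation}
\item[(ii)] For every task,
\begin{equation}\label{eq:least}
\inf_{\text{good codes}}\ \liminf_nD_n^{\CE}=\inf_{\mu\in\cO}D^*(\mu|\cT).
\end{equation}
\item[(iii)] Suppose that $\cO=\{\mu^*\}$. Then
\begin{equation}\label{eq:E2}
\lim_nD_n^{\CE}=\lim_nD_n^*=D^*(\mu^*)
\end{equation}
holds for all tasks and all good codes if and only if $\cT=\sigma(\bZ)$ under $\mu^*$.
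\end{itemize}
\end{thm}

\subsection{Discussion}
Statements \eqref{eq:E1} and \eqref{eq:E2} correspond to the two parts of \cite[Thm.~1]{KRG}. In \eqref{eq:E2} the estimator may know the codebook and need not be Lipschitz. The codes that we construct to approach \eqref{eq:least} use the seed and have variable length.

The hypotheses of Weissman and Ordentlich lead to the following special case.

\begin{cor}\label{cor:tight}
Suppose that, for every $n$, $\Gamma_n=0$ and the minimizing joint law in \eqref{eq:rd} is unique. Then \eqref{eq:E1} and \eqref{eq:E2} hold for all tasks and all good codes.
\end{cor}
\begin{proof}
For $\mu\in\cO$, \eqref{eq:pinsker} gives $I_\mu(Y^n;Z^n)\le H(Y^n)-n\bar H_\mu=\cR_n(D_y)+\Gamma_n$. Every block marginal of $\mu$ is therefore the unique minimizer, so $\cO$ has one element. Lemma~\ref{lem:tail} gives $\cT=\sigma(\bZ)$.
\end{proof}

Memoryless data has $\Gamma_n=0$, so the corollary contains the finite-alphabet case of \cite[Thm.~1]{KRG}. Its hypotheses also hold in the matched setting of \cite[Thm.~4]{SOW} when the observation channel is strictly positive and has full row rank. For those channels, the mixing condition in \cite[Thm.~5]{SOW} can be dropped.

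\subsection{Example: A Signal Known up to Its Sign}
The relative tail can matter even when the data itself has a trivial tail. Let $\theta_i$ be the Markov chain of the introduction, and choose $\alpha\in(0,1/2)$ with $h(p)<1-h(\alpha)$. The increments $\theta_i\oplus\theta_{i-1}$ are iid, with entropy below the capacity of the binary symmetric channel with crossover $\alpha$. By \cite{GOD}, they have a stationary encoding $\mathbf X$ that allows them to be recovered almost surely from the channel output $\mathbf V$. Take $Y_i=(V_i,\theta_i)$, $\cZ=\{0,1\}$, $d((v,t),z)=\mathbf 1\{v\ne z\}$ and $D_y=\alpha$.

Any $\mu$ with $d(\mu)\le\alpha$ has $\bar I(\mu)$ at least the entropy rate of $\mathbf V$ minus $h(\alpha)$, and $\bZ=\mathbf X$ attains this value. Equality forces $\mathbf V\oplus\bZ$ to be iid Bernoulli$(\alpha)$ and independent of $\bZ$. The channel matrix is invertible, so $(\bZ,\mathbf V)$ then has the law of $(\mathbf X,\mathbf V)$, which implies $\bZ=\mathbf X$. Thus $\cO=\{\mu^*\}$, and $\bZ$ determines exactly the increments of the signal.

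The increments are independent of $\theta_0$, but together with any $\theta_{-k}$ they determine it. Under Hamming loss, $D^*(\mu^*)=1/2$ while $D^*(\mu^*|\cT)=0$.

\section{Finite Excess Entropy Setting}\label{sec:finite}
The conditions in Theorem~\ref{thm:general} refer to RD-achieving processes, which are usually unknown. We now verify them without solving the RD problem. Parts (i) and (ii) below are proved in Appendix~\ref{app:main}, and part (iii) in Section~\ref{sec:sharp}.

\begin{thm}\label{thm:main}
In the setting of Theorem~\ref{thm:general}, suppose that Assumptions A-P, A-E and A-D hold.
\begin{itemize}
\item[(i)] There is exactly one RD-achieving process $\mu^*$, and it is ergodic. For every task, good code and window estimator $\phi$,
\[
\lim_nD^{\CE}_{\phi,n}=\lim_nD^*_{\phi,n}=D^*_\phi(\mu^*).
\]
\item[(ii)] If also $\cE<1$, or more generally $\Gamma<1$, then for every task and good code,
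\[
\lim_nD_n^{\CE}=\lim_nD_n^*=D^*(\mu^*).
\]
\item[(iii)] The conclusion of (ii) can fail when $\cE=1$.
\end{itemize}
\end{thm}

\subsection{Discussion}
The reason for uniqueness is as follows. When $\cE<\infty$, the $n$-blocks of any RD-achieving process are within $\cE$ bits of optimal, however large $n$ is. The posterior log-likelihoods of two such processes, corrected by their distortions, thus differ by an amount bounded in mean. This forces the difference to depend essentially on the two ends of the block alone. Both processes must then respond in the same way to a change of data in the middle of the block. By A-D, these responses determine the conditional law of the reproduction.

Under the assumptions of (ii), an estimator designed from $\mu^*$ with a long enough window is nearly optimal for all good codes at once. When $1\le\cE<\infty$, the least CE risk is $D^*(\mu^*|\cT)$. By Lemma~\ref{lem:tail}, the estimate attaining it takes at most $2^{\cE}$ values on any block once $\bZ$ is given.

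\subsection{Example: Markov and Hidden Markov Data}
\begin{cor}\label{cor:markov}
Let $\cZ=\cY$, and let $d$ be Hamming distortion, or squared error on a finite set of reals. Assume $D_y>0$ and $R(D_y)>0$. Suppose that the data is either
\begin{itemize}
\item[(a)] a stationary Markov chain $X_i$ with strictly positive transition matrix, or
\item[(b)] a stationary irreducible finite-state Markov chain $X_i$ observed through a strictly positive memoryless channel.
\end{itemize}
Then \eqref{eq:E1} holds for all tasks and good codes. If $I(X_0;X_1)<1$, then so does \eqref{eq:E2}. This last condition holds whenever the chain has two states and is aperiodic.
\end{cor}
\begin{proof}
The data is ergodic. Changing one letter changes at most two factors of $P(y^n)$ in case (a), and one emission factor in case (b). This gives A-P. Data processing gives $\cE\le I(X_0;X_1)<\infty$. Since $D_y>D_{\min}=0$ and $R(D_y)>0$, there is a supporting line of finite negative slope. The matrix in A-D is positive definite for both distortion measures. Finally, a two-state chain has $I(X_0;X_1)=1$ only if it is constant or alternating.
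\end{proof}

\subsection{Example: Exactly One Bit of Memory}\label{sec:sharp}
Let $\theta_i$ alternate between $0$ and $1$ with a uniformly random phase. Let $V_i$ be $\theta_i$ flipped independently with probability $\alpha\in(0,1/2)$, and let $X_i$ be iid fair bits independent of both. Take $Y_i=(X_i,V_i)$, $\cZ=\{0,1\}$, $d((x,v),z)=\mathbf 1\{x\ne z\}$ and $0<D_y<1/2$.

The data is ergodic, A-P holds with $\kappa=\alpha/(1-\alpha)$, and A-D holds. The past and the future each determine the phase and are independent given it, so $\cE=1$. The process $\mu^*$ passes $X_i$ through a binary symmetric channel with crossover $D_y$. Its output is independent of the signal, so $D^*(\mu^*)=1/2$ under Hamming loss.

Now append the maximum likelihood estimate of the phase to the index of any good code. This costs one bit, so the code remains good, and $D_n^{\CE}\to0$. This proves Theorem~\ref{thm:main}(iii).

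\section{Conclusions}\label{sec:concl}
For finite-alphabet stationary ergodic data, the RD risk describes all good codes, in the sense of \eqref{eq:E1} and \eqref{eq:E2}, exactly when the RD-achieving process is unique and its relative tail adds nothing to the reproduction. Under the positivity and rank assumptions, finite excess entropy gives the first property, and excess entropy below one bit gives both.

Two questions remain open. We have not proved \eqref{eq:E2} for strictly positive Markov chains with $\Gamma\ge1$; our counterexample at one bit relies on periodicity. We also have no rate of convergence, because Lemma~\ref{lem:limit} is applied through compactness.

\appendices

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}
The measure $\nu_n$ and its shift differ by at most $1/n$ in total variation, so $\nu$ is stationary. Every $\nu_n$ has first marginal $P$, and so does $\nu$.

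\emph{Part (a).} The estimate is a function of $(\bY,\omega)$, so the CE risk equals $\E_{\nu_n}\bar\rho(\bY,W_0)$. Approximate each $\bar\rho(\cdot,t)$ within $\epsilon$ in $L^1(P)$ by a cylinder function. This changes the expectation by at most $|\Theta|\epsilon$, under $\nu$ and under every $\nu_n$. For cylinder functions the expectations converge, and (a) follows.

\emph{Part (b).} Let $\mu$ be the law of $(\bY,\bZ)$ under $\nu$. Weak convergence gives $d(\mu)\le D_y$. Fix $k$. Since $\bZ$ and $\bW$ are functions of $(M,\omega)$,
\begin{align*}
\bar H-R_n&\le\frac1nH(Y^n|M,\omega)=\frac1n\sum_{i=1}^nH(Y_i|Y^{i-1},M,\omega)\\
&\le\frac kn\log|\cY|+\frac1n\sum_{i=1}^nH\big(Y_i\,|\,Y_{i-k}^{i-1},Z_{i-k}^{i+k},W_{i-k}^{i+k}\big)\\
&\le\frac kn\log|\cY|+H_{\nu_n}\big(Y_0\,|\,Y_{-k}^{-1},Z_{-k}^k,W_{-k}^k\big).
\end{align*}
The last step is concavity of conditional entropy. Let $n\to\infty$ along the subsequence, and then let $k\to\infty$. This gives the first inequality in
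\begin{equation}\label{eq:chain}
\bar H-R(D_y)\le H_\nu(Y_0|Y_{-\infty}^{-1},\bZ,\bW)\le\bar H_\mu=\bar H-\bar I(\mu)\le\bar H-R(D_y).
\end{equation}
Equality holds throughout, so $\mu\in\cO$.

\emph{Part (c).} By \eqref{eq:chain}, $I_\nu(Y_0;\bW|Y_{-\infty}^{-1},\bZ)=0$. Stationarity and the chain rule give $I_\nu(Y_{-k+1}^j;\bW|Y_{-\infty}^{-k},\bZ)=0$ for all $j,k\ge1$. Letting $j\to\infty$, we obtain
\[
\nu(W_0=t|\bY,\bZ)=\nu(W_0=t|Y_{-\infty}^{-k},\bZ)
\]
for every $k$. The left side is therefore $\cT$-measurable.\hfill$\square$

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
Let $J_n$ be intervals of length $n$ that increase to $\mathbb Z$. Since $U$ is a function of $(\bY,\bZ)$, we have $I(U;Y_{J_n}|\bZ)\to H(U|\bZ)$. For each $n$, $U$ is also a function of $\bZ$ and the data to the left of $J_n$. By stationarity,
\begin{align*}
I(U;Y_{J_n}|\bZ)&\le I(Y_{-\infty}^0;Y^n|\bZ)=H(Y^n|\bZ)-n\bar H_\mu\\
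&\le H(Y^n)-\cR_n(D_y)-n\big(\bar H-R(D_y)\big)=\Gamma_n.
\end{align*}
Here we used $I_\mu(Y^n;Z^n)\ge\cR_n(D_y)$. Hence $H(U|\bZ)\le\Gamma$.

Now let $\mu$ be ergodic and $\Gamma<\infty$. Let $p_U$ be the conditional probability, given $\bZ$, of the value that $U$ takes. Let $p_*$ be the essential infimum of $p_U$ over all finite-valued $\cT$-measurable $U$. Because $p_{(U,U')}\le\min\{p_U,p_{U'}\}$, some sequence $p_{U_j}$ decreases to $p_*$. By monotone convergence,
\[
\E[-\log p_*]=\lim_jH(U_j|\bZ)\le\Gamma.
\]
Both $\cT$ and $\sigma(\bZ)$ are shift-invariant, and $p_{U\circ S}=p_U\circ S$. Thus $p_*\circ S=p_*$, and ergodicity makes $p_*$ a constant, which is at least $2^{-\Gamma}$. So, almost surely, every value of $U$ with positive conditional probability has conditional probability at least $2^{-\Gamma}$. There are at most $2^\Gamma$ such values.

The last assertion follows by taking $U$ to be the indicator of an event in $\cT$.\hfill$\square$

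\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Apply Proposition~\ref{prop:sfrl} to $(Y^n,Z^{*n})$. This gives a good code whose reproduction has exactly the conditional law of $Z^{*n}$. We call it the \emph{reference code}. By Lemma~\ref{lem:limit}(b), $\cO$ is nonempty.

Next we construct a code for each $\mu\in\cO$. Fix a task, let $U_0$ be a $\cT$-measurable minimizer of $t\mapsto\E_\mu[\bar\rho(\bY,t)|\cT]$, and put $U_i=U_0\circ S^i$. The whole process $\mathbf U$ is $\cT$-measurable, so it is a function of $(Y_{-\infty}^{-1},\bZ)$. By \eqref{eq:pinsker},
\[
\lim_n\frac1nI_\mu(Y^n;Z^n,U^n)=\bar H-H_\mu(Y_0|Y_{-\infty}^{-1},\bZ,\mathbf U)=\bar H-\bar H_\mu=R(D_y).
\]
Proposition~\ref{prop:sfrl}, with $X=Y^n$ and $M=(Z^n,U^n)$, therefore gives a good code. With the estimate $U^n$, its measures $\nu_n$ converge to the law of $(\bY,\bZ,\mathbf U)$, so by Lemma~\ref{lem:limit}(a) the risk tends to $D^*(\mu|\cT)$. In the same way, this code has $D^{\CE}_{\phi,n}\to D_\phi^*(\mu)$ for each window estimator.

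\emph{Part (i).} For a window estimator, every limit $\nu$ satisfies $W_0=\phi(Z_{-k}^k)$ almost surely. By Lemma~\ref{lem:limit}(a) and (b), each limit point of the risk equals $D^*_\phi(\mu)$ for some $\mu\in\cO$. The construction above attains all these values. If $\cO=\{\mu^*\}$, we obtain \eqref{eq:E1}, because $D^*_{\phi,n}$ is the CE risk of $\phi$ under the reference code.

Conversely, two distinct elements of $\cO$ differ on a product $B\times B'$ of cylinder sets. Take $\theta_i=\mathbf 1_B(S^i\bY)$, $\phi=\mathbf 1_{B'}$ and Hamming loss. Then
\[
D^*_\phi(\mu)=P(B)+\mu(\bZ\in B')-2\mu(B\times B').
\]
The two laws give different risks either for this task or for the task $\theta_i\equiv0$.

\emph{Part (ii).} For any limit $\nu$, with marginal $\mu\in\cO$, Lemma~\ref{lem:limit}(c) gives
\[
\E_\nu\bar\rho(\bY,W_0)=\E_\mu\sum_t\nu(W_0=t|\bY,\bZ)\,\E_\mu[\bar\rho(\bY,t)|\cT]\ge D^*(\mu|\cT).
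\]
This proves that the left side of \eqref{eq:least} is at least the right side. The construction above proves the reverse inequality.

\emph{Part (iii).} Suppose that $\cT=\sigma(\bZ)$. Part (ii) gives $\liminf D_n^{\CE}\ge D^*(\mu^*)$ for every good code. The same bound holds for $D_n^*$, which is the risk of an estimator for the reference code. Equations \eqref{eq:windows} and \eqref{eq:E1} give the matching upper bounds.

Suppose instead that $\cT\ne\sigma(\bZ)$. For a cylinder set $B$, write $p_{\mathcal F}=\mu^*(\bY\in B|\mathcal F)$. There is a $B$ with $p_{\cT}\ne p_{\sigma(\bZ)}$. Otherwise the conditional probability given $\cT$ of every product of cylinder sets, and hence of every event, would be $\sigma(\bZ)$-measurable. For this $B$ we have $\E p_{\cT}^2>\E p_{\sigma(\bZ)}^2$. Since $\int_0^1|x-s|\,ds=x^2-x+\frac12$ on $[0,1]$, some $s\in[0,1]$ satisfies $\E|p_{\cT}-s|>\E|p_{\sigma(\bZ)}-s|$.

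Let the bits $\theta_i$ be conditionally independent given $\bY$, with
\[
\Pr(\theta_i=1|\bY)=\tfrac12+\tfrac12\big(\mathbf 1_B(S^i\bY)-s\big).
\]
Under Hamming loss, $D^*(\mu^*|\mathcal F)=\frac12-\frac12\E|p_{\mathcal F}-s|$. Hence $D^*(\mu^*|\cT)<D^*(\mu^*)$, and by part (ii) some good code violates \eqref{eq:E2}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Take $\lambda$ from A-D and put $F=R(D_y)+\lambda D_y$. The supporting line and \eqref{eq:rd} give $F_n\ge nF$, and $\bar I(\mu)+\lambda d(\mu)\ge F$ for all $\mu\in\mathcal P$. Let $\cO_\lambda$ be the set of $\mu\in\mathcal P$ attaining equality. It contains $\cO$. We show that it has only one element.

For $\mu\in\cO_\lambda$, Proposition~\ref{prop:kkt} and A-E give
\begin{equation}\label{eq:star}
-\E_\mu\log\beta_n(Y^n|Z^n)=H(Y^n)+n\lambda d(\mu)-F_n\le n\bar H+\cE-n\bar I(\mu)=n\bar H_\mu+\cE.
\end{equation}
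Identify $\cY$ with a cyclic group. Let $G$ be the countable group of maps that add a finitely supported sequence to the data and leave all reproductions unchanged.

\subsubsection*{Step 1: $G$ preserves the null sets of every $\mu\in\cO_\lambda$}
By A-P, $\beta_n>0$, and changing one letter of $y^n$ changes $\log\beta_n(y^n|z^n)$ by at most
\[
C=\log(1/\kappa)+2\lambda\max_{y,z}d(y,z).
\]
Let $N_i$ be iid Bernoulli$(\epsilon)$, independent of $(\bY,\bZ)\sim\mu$, and put $\tilde Y_i=Y_i+N_i$. Since $\beta_n(\cdot|z^n)$ has mass at most one, \eqref{eq:star} and \eqref{eq:pinsker} give
\[
H(\tilde Y^n|Z^n)\le-\E\log\beta_n(\tilde Y^n|Z^n)\le H(Y^n|Z^n)+\cE+Cn\epsilon.
\]
On the other hand, the $N_i$ are independent, so for each $k$,
\[
H(\tilde Y^n|Z^n)-H(Y^n|Z^n)=I(N^n;\tilde Y^n,Z^n)\ge(n-2k)\,I(N_0;\tilde Y_{-k}^k,Z_{-k}^k).
\]
Letting $n\to\infty$ gives $I(N_0;\tilde Y_{-k}^k,Z_{-k}^k)\le C\epsilon$.

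Let $Q^\epsilon$ be the law of $(\tilde Y_{-k}^k,Z_{-k}^k)$, and $Q_1^\epsilon$ its law given $N_0=1$. The last mutual information is at least $\epsilon D(Q_1^\epsilon\|Q^\epsilon)$, so $D(Q_1^\epsilon\|Q^\epsilon)\le C$. Let $\tau\in G$ add $1$ at position $0$. As $\epsilon\to0$, $Q_1^\epsilon$ and $Q^\epsilon$ tend to the marginals of $\tau\mu$ and $\mu$ on $[-k,k]$. By lower semicontinuity of relative entropy, followed by $k\to\infty$, we get $D(\tau\mu\|\mu)\le C$. In particular $\tau\mu\ll\mu$. Every element of $G$ is a finite product of shifted copies of $\tau$, and $\mu$ is stationary, so the claim follows.

We record a consequence. For $g\in G$ supported in a finite interval $J$, define
\[
r_g^\mu(y,z)=\frac{\mu\big((gy)_J\,|\,y_{J^c},z\big)}{\mu(y_J\,|\,y_{J^c},z)},\qquad
r_g(y)=\frac{P\big((gy)_J\,|\,y_{J^c}\big)}{P(y_J\,|\,y_{J^c})}.
\]
The denominators are almost surely positive. By the claim, so are the numerators. Let $\mu_y$ be the conditional law of $\bZ$ given $\bY=y$. Bayes' rule gives, for almost every $y$,
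\begin{equation}\label{eq:bayes}
\mu_{gy}(dz)=\frac{r_g^\mu(y,z)}{r_g(y)}\,\mu_y(dz),\qquad\text{and hence}\qquad
\int r_g^\mu(y,z)\,\mu_y(dz)=r_g(y).
\end{equation}
Now fix $\mu,\mu'\in\cO_\lambda$ and form the stationary law
\[
\pi(dy,dz,dz')=P(dy)\,\mu_y(dz)\,\mu'_y(dz').
\]
The group $G$ preserves $P$-null sets, and by \eqref{eq:bayes} it also preserves $\pi$-null sets. An identity that holds $\pi$-almost surely may therefore be composed with any $g\in G$.

\subsubsection*{Step 2: The two log-likelihoods differ by a telescoping sum}
Define the integrable function
\[
f_\mu=\log\mu(Y_0|Y_{-\infty}^{-1},\bZ)+\lambda d(Y_0,Z_0).
\]
By the chain rule and the definition of $\beta_n$,
\begin{equation}\label{eq:sum}
\sum_{i=1}^nf_\mu\circ S^i=L_n+\log\frac{P(Y^n)}{\Lambda_n(Y^n)},\qquad
L_n\equiv\log\frac{\mu(Y^n|Y_{-\infty}^0,\bZ)}{\beta_n(Y^n|Z^n)}.
\end{equation}
We have $\E L_n\le\cE$ by \eqref{eq:star}, and $\E2^{-L_n}\le1$ by Proposition~\ref{prop:kkt}. The negative part of $L_n$ is at most $2^{-L_n}$, so $\E|L_n|\le\cE+2$.

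Put $f(y,z,z')=f_\mu(y,z)-f_{\mu'}(y,z')$. The term $\log(P(Y^n)/\Lambda_n(Y^n))$ in \eqref{eq:sum} is the same for $\mu$ and $\mu'$, so it cancels:
\[
\E_\pi\Big|\sum_{i=1}^nf\circ S^i\Big|\le2\cE+4\qquad\text{for every }n.
\]
The functions $u_m=\frac1m\sum_{n=1}^m\sum_{i=0}^{n-1}f\circ S^i$ are thus bounded in $L^1(\pi)$. They satisfy
\[
u_m-u_m\circ S=f-\frac1m\sum_{n=1}^mf\circ S^n,
\]
and the last term tends to zero in $L^1(\pi)$. Averaging along the subsequence from Proposition~\ref{prop:komlos} gives an integrable $u$ with $f=u-u\circ S$ almost surely. Therefore
\begin{equation}\label{eq:telescope}
A_n\equiv\sum_{i=-n}^nf\circ S^i=u\circ S^{-n}-u\circ S^{n+1}.
\end{equation}

\subsubsection*{Step 3: The two processes respond equally to local changes}
Fix $g\in G$ supported in $J$. We claim that $u\circ S^j\circ g-u\circ S^j\to0$ in $\pi$-probability as $|j|\to\infty$.

Given $\delta,\eta>0$, choose a cylinder function $v$ such that $B=\{|u-v|>\delta\}$ has $\pi(B)<\eta$. For large $|j|$ we have $v\circ S^j\circ g=v\circ S^j$. The difference in the claim is then at most $2\delta$ in absolute value outside $S^{-j}B\cup g^{-1}S^{-j}B$. The first set has measure below $\eta$. Since $g\pi\ll\pi$, the measure of the second tends to zero with $\eta$, uniformly in $j$. This proves the claim. By \eqref{eq:telescope}, $A_n\circ g-A_n\to0$ in probability.

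We now compute this limit directly. Let
\[
\Delta_g(y,z)=d\big((gy)_J,z_J\big)-d(y_J,z_J).
\]
When $J\subseteq[-n,n]$, the chain rule shows that the contribution of $f_\mu$ to $A_n\circ g-A_n$ is
\[
\log\frac{\mu\big((gy)_{-n}^n\,|\,y_{-\infty}^{-n-1},z\big)}{\mu\big(y_{-n}^n\,|\,y_{-\infty}^{-n-1},z\big)}+\lambda\Delta_g(y,z)
=\log\frac{\mu\big((gy)_J\,|\,y_{(-\infty,n]\setminus J},z\big)}{\mu\big(y_J\,|\,y_{(-\infty,n]\setminus J},z\big)}+\lambda\Delta_g(y,z).
\]
By martingale convergence, this tends almost surely to $\log r_g^\mu(y,z)+\lambda\Delta_g(y,z)$. The same holds for $\mu'$. Hence, $\pi$-almost surely,
\[
r_g^\mu(y,z)\,2^{\lambda\Delta_g(y,z)}=r_g^{\mu'}(y,z')\,2^{\lambda\Delta_g(y,z')}.
\]
Given $y$, the two sides are independent. Independent random variables that are almost surely equal are constant, so both sides equal a function $c_g(y)>0$ of the data alone. By \eqref{eq:bayes},
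\begin{equation}\label{eq:laplace}
\int2^{-\lambda\Delta_g(y,z)}\mu_y(dz)=\frac{r_g(y)}{c_g(y)}=\int2^{-\lambda\Delta_g(y,z)}\mu'_y(dz).
\end{equation}

\subsubsection*{Step 4: Inversion}
For almost every $y$, \eqref{eq:laplace} holds for all $g\in G$ at once. As $g$ ranges over the elements supported in $J$, the word $b=(gy)_J$ ranges over all of $\cY^J$. Thus
\[
\sum_{z_J\in\cZ^J}\Big(\prod_{i\in J}2^{-\lambda d(b_i,z_i)}\Big)\,2^{\lambda d(y_J,z_J)}\big[\mu_y(z_J)-\mu'_y(z_J)\big]=0
\qquad\text{for every }b\in\cY^J.
\]
A Kronecker power of a matrix with independent columns has independent columns. By A-D, $\mu_y(z_J)=\mu_y'(z_J)$ for all $J$ and $z_J$. So $\mu=\mu'$. Since $\cO$ is nonempty, $\cO=\cO_\lambda=\{\mu^*\}$.

\subsubsection*{Step 5: Conclusion}
Suppose that $\mu^*=s\mu_1+(1-s)\mu_2$, with $0<s<1$ and $\mu_1,\mu_2$ stationary. As $P$ is ergodic, both components lie in $\mathcal P$. Entropy rates are affine in the law, so $\bar I(\mu)+\lambda d(\mu)$ is affine, and both components lie in $\cO_\lambda$. They therefore equal $\mu^*$, which shows that $\mu^*$ is ergodic. Part (i) now follows from Theorem~\ref{thm:general}(i).

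If $\Gamma<1$, and in particular if $\cE<1$, Lemma~\ref{lem:tail} gives $\cT=\sigma(\bZ)$. Part (ii) follows from Theorem~\ref{thm:general}(iii).\hfill$\square$

\end{document}
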